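# Global Robust Matrix Factorization with Concave Losses from Sparse Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Concave losses make matrix factorization resistant to outliers, but on sparsely observed data the available algorithms are only known to reach critical points. We show that the global minimum can be approximated arbitrarily well. Suppose that the observation pattern has degree about $d$ and lies within spectral distance $\sigma$ of a nearly uniform matrix. For every fixed rank and $\epsilon>0$ there is a constant $C$ such that, whenever the regularization parameter satisfies $\lambda\ge C\sigma$, our algorithm finds factors of that rank whose objective is within $1+\epsilon$ of the optimum. The data are arbitrary, and the loss may be any nondecreasing concave function with initial slope at most one. The running time is $(2+d/\lambda)^C$ times a nearly linear function of the number of observations. For randomly sampled patterns the condition is $\lambda\ge C\sqrt d$. With a small constant in place of $C$, the problem is NP-hard on patterns with the same order of expansion.

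**Index Terms**—Robust matrix factorization, Concave loss, Matrix completion, Approximation scheme, Expander graphs

## I. INTRODUCTION

Many data matrices, such as tables of ratings, are mostly unobserved and contain grossly wrong entries. Robust matrix factorization (RMF) fits a low-rank model to such data under a loss that discounts large residuals. Lin, Xu and Zha [1] gave a convergent algorithm for the $\ell_1$-loss. Yao [2] extended it to concave losses, such as the Geman, Laplace and log-sum penalties, and made the cost of an inner iteration proportional to the number of observations. Both algorithms are guaranteed to produce critical points. Neither guarantee compares the result with the global minimum.

Global guarantees are known for fully observed matrices. At fixed rank there are polynomial-time approximation schemes for the entrywise $\ell_p$-loss with $0<p<2$ [3], with $p=0$ [4], and with even $p>2$ [5]. For weighted problems, the schemes of [3], [6], [7] treat the square or $\ell_p$-loss, and their running time is exponential in parameters such as the rank of the weight matrix. A sparse random pattern has very large rank. Recovery theorems such as [8] allow sparse patterns, but assume an incoherent low-rank ground truth.

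There are two obstacles to a global guarantee for the problem in [2]. First, the schemes in [3], [4] guess the solution on a small sketch or sample and extend it to all other rows. In a sparse pattern, most rows have no observation in a small set of columns. Second, a concave loss can saturate, so the factors must be located very precisely. Discretizing them gives a constraint satisfaction problem (CSP) with a large alphabet. The algorithms of [9], [10] for CSPs on expanders need time exponential in the alphabet size, and expansion that improves with it. For general constraints, polynomial dependence on the alphabet size would contradict the exponential time hypothesis, even on complete bipartite graphs [11].

In this paper, we overcome both obstacles and obtain a $(1+\epsilon)$-approximation for the objective of [2], with no increase in rank and no assumption on the data. To our knowledge, this is the first such guarantee for concave losses on sparse patterns. We construct a discrete surrogate whose minimum is close to the *global* minimum. We then optimize it by multiplicative updates, using the geometry of the inner product to compress each alphabet to a constant number of cells at every step. When the degree is polylogarithmic, the running time is nearly linear. We also prove that the required amount of regularization is optimal up to a constant factor.

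**Notation:** The rows of $U$ are $u_i$, and likewise for other factors. For a vector $x$, $|x|$ is its Euclidean norm, and $\mathbb B$ is the unit ball. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For a set $S$ of positions, $W(S)=\sum_{(i,j)\in S}W_{ij}$. Arithmetic operations (including square roots and exponentials), comparisons, evaluations of the loss, and random draws have unit cost.

## II. REVIEW: RMF-NP ALGORITHM

Given data $M\in\mathbb R^{m\times n}$, weights $W_{ij}\ge0$ and $\lambda>0$, the problem in [2] is to minimize

$$H(U,V)=\sum_{i,j}W_{ij}\,\phi\big(|M_{ij}-u_i^\top v_j|\big)+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big)\tag{1}$$

over $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$. We denote the minimum by OPT.

The RMF-NP algorithm of [2] replaces $\phi$ by its tangents at the current residuals. It then bounds the product of the two increments by degree-weighted squared norms. This gives a convex surrogate, whose minimizer is the next iterate. Every limit point of the iterates is critical.

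We keep the scheme of repeatedly building and optimizing a surrogate. We also keep the idea of charging part of the loss to squared norms of the factors. Here it is applied only to those entries on which the pattern is too sparse to behave like a dense one.

## III. PROPOSED ALGORITHM

Section III-A states the result, and Section III-B introduces two tools. The surrogate is constructed in Section III-C and optimized in Section III-D. Sections III-E and III-F assemble and analyze the algorithm. Omitted proofs are in the Appendix.

### A. Setting and Main Result

**Assumption 1.** $\phi:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, and $\phi(t)\le t$.

After dividing (1) by $\phi'(0)$, this covers the $\ell_1$, Geman, Laplace, log-sum, capped-$\ell_1$, MCP and SCAD losses. Write $\ell(t)=\phi(|t|)$. Then

$$|\ell(a)-\ell(b)|\le\ell(a-b)\le|a-b|,\qquad \ell(ta)\le t\,\ell(a)\quad(t\ge1).\tag{2}$$

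**Assumption 2.** There is a matrix $P$ with $0<p\le P_{ij}\le\kappa p$ for all $i,j$, and $\|W-P\|_2\le\sigma$.

The algorithm is given $p$ and $\kappa$, but not $P$. Put

$$d=p\sqrt{mn},\qquad T=\max(2,d/\lambda),\qquad N=\mathrm{nnz}(W)+m+n.$$

**Theorem III.1.** For every $r$, $\kappa$ and $\epsilon\in(0,1)$ there is a constant $C_*$ with the following property. Suppose that Assumptions 1 and 2 hold and $\lambda\ge C_*\sigma$. Then, for every $M$, Algorithm 2 runs in time $T^{C_*}N\log^2N$ and, with probability at least $0.99$, returns $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ with

$$H(U,V)\le(1+\epsilon)\,\mathrm{OPT}.$$

If $W\ne0$ is binary and $\kappa p\le1/2$, then $\sigma\ge1/2$, so the running time is polynomial in $m$ and $n$. It never depends on the magnitudes of the entries of $M$.

**Corollary III.2.** Let $m=n$ and $d\ge\log n$. Observe the entries independently, with probabilities in $[d/n,\kappa d/n]$. There is $C_*=C_*(r,\kappa,\epsilon)$ such that, with probability $1-o(1)$ over the pattern, the following holds simultaneously for all $M$, all $\phi$ satisfying Assumption 1, and all $\lambda\ge C_*\sqrt d$: Algorithm 2 finds a $(1+\epsilon)$-approximation with probability at least $0.99$, in time $n\,d^{C_*}\log^2n$.

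This follows because $\|W-\mathbb EW\|_2=O(\sqrt{\kappa d})$ with probability $1-o(1)$ [12, Theorem 5.2], and then $N=O(\kappa dn)$. Statistical analyses of robust completion with a nuclear-norm penalty also take $\lambda$ to be at least of order $\sqrt d$; see, e.g., [13].

*Conventions.* Let $s=2r$. The letter $C$ denotes constants that depend only on $r$ and $\kappa$, while $O_*(\cdot)$ may also depend on $\epsilon$. Let $\delta$ be a small power of $1/2$, fixed in Section III-F, and put

$$\eta=\delta^3\le\frac1{4\kappa},\qquad h=6\log_2(1/\delta).$$

The constant $C_*$ is chosen last. Thus $\sigma/\lambda$ may be assumed smaller than any given positive function of $r,\kappa,\delta$.

For nonnegative vectors $x,y$, Assumption 2 gives

$$p\|x\|_1\|y\|_1-\sigma|x||y|\le x^\top Wy\le\kappa p\|x\|_1\|y\|_1+\sigma|x||y|.\tag{3}$$

In particular, $\sum W_{ij}|u_i||v_j|\le(\kappa d+\sigma)\|U\|_F\|V\|_F$. Together with (2), this shows that

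$$H(0,0)\le(2+\kappa T)\,\mathrm{OPT},\tag{4}$$

and that $(0,0)$ is optimal if $\lambda\ge2\kappa d$. We therefore assume $\lambda<2\kappa d$. Let $L$ be the least integer with $d\,2^{-L/2}\le\eta\lambda$. Then $2\le L=O_*(\log T)$.

We may also assume that $q=2s^22^L/\delta$ divides $m$ and $n$. To arrange this, make $q$ copies of every row and column and replace $\lambda$ by $q\lambda$. The ratios $\sigma/\lambda$ and $d/\lambda$ do not change. The new objective is $q^2$ times the expected old objective when one copy of each row and column is chosen at random. Hence the optimum is multiplied by $q^2$, and a solution is converted back by conditional expectations.

### B. Two Geometric Tools

A *spanner* of a finite family in $\mathbb R^s$ is a subfamily of at most $s$ vectors such that every member is a combination of them with coefficients in $[-1,1]$. By Cramer's rule, a maximum-volume basis of the span is a spanner [14]. To *peel* a family is to remove groups of $s$ members successively, each group containing a spanner of the members present just before its removal. Peeling of this kind is used to bound sensitivities in [15].

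The second tool is a version of semialgebraic regularity [16]. The feature we need is that each partition depends only on its own measure and works for every partner and every threshold.

**Lemma III.3.** For every $s$ and $\xi>0$ there are a constant $K$ and a polynomial-time rule that partitions any finite probability space $(\Sigma,\mu)$, $\Sigma\subset\mathbb R^s$, into at most $K$ cells, with the following property. For any two spaces $(\Sigma,\mu)$, $(\Sigma',\nu)$ so partitioned and any $t\in\mathbb R$, the products of cells on which $\operatorname{sign}(u^\top v-t)$ is not constant have total $\mu\times\nu$ measure at most $\xi$.

### C. Constructing the Surrogate

Put $m_k=2^{k-1-L}m$ and $n_k=2^{k-1-L}n$ for all $k\ge1$. An ordering of the rows splits them into consecutive *classes* $\mathcal R_0,\dots,\mathcal R_L$, where $|\mathcal R_0|=2^{-L}m$ and $|\mathcal R_k|=m_k$ for $k\ge1$. Column classes $\mathcal C_l$ are defined in the same way. The block $\mathcal R_k\times\mathcal C_l$ is *large* if $k+l>L$, and *small* otherwise.

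By the choice of $L$,

$$\tfrac14\eta\lambda\,2^{(k+l-L)/2}\le p\sqrt{m_kn_l}\le\eta\lambda\,2^{(k+l-L)/2}.\tag{5}$$

From (3) and the choice of $L$, we obtain

$$W(\mathcal R_k\times\mathcal C_l)\le2\kappa p\,m_kn_l\quad\text{for large blocks},\tag{6}$$

$$\sum_{i\in\mathcal R_0\text{ or }j\in\mathcal C_0}(W_{ij}+p)\,\ell(z_i^\top y_j)\le C\eta\lambda\|Z\|_F\|Y\|_F\quad\text{for all }Z,Y.\tag{7}$$

The remaining small blocks form a triangle. Restricting a matrix to such a triangle can increase its spectral norm by a factor of order $\log L$. The next lemma avoids this loss by using both low rank and concavity.

Given nonempty compact sets $\mathcal Z_1\supseteq\mathcal Z_2\supseteq\cdots$ and $\mathcal Y_1\supseteq\mathcal Y_2\supseteq\cdots$ in $\mathbb R^s$, write

$$a_k=\max_{z\in\mathcal Z_k}|z|,\qquad a'_l=\max_{y\in\mathcal Y_l}|y|,\qquad b_{kl}=\max_{z\in\mathcal Z_k,\,y\in\mathcal Y_l}|z^\top y|.$$

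**Lemma III.4.** With indices ranging over $1,\dots,L$, let

$$\Gamma=\sum_{k+l>L}p\,m_kn_l\,\ell(b_{kl})+\lambda\sum_k\big(m_ka_k^2+n_k(a'_k)^2\big).$$

For any orderings of the rows and columns,

$$\sum_{k+l\le L}\big(W(\mathcal R_k\times\mathcal C_l)+p\,m_kn_l\big)\,\ell(b_{kl})\le C\eta\Gamma.$$

As a consequence, the observed loss and the full loss of a low-rank matrix are comparable, without any incoherence assumption.

**Lemma III.5.** For $Z\in\mathbb R^{m\times s}$ and $Y\in\mathbb R^{n\times s}$, let $S_W=\sum W_{ij}\ell(z_i^\top y_j)$ and $S_p=p\sum\ell(z_i^\top y_j)$. Then

$$\max(S_W,S_p)\le C\min(S_W,S_p)+C\eta\lambda\big(\|Z\|_F^2+\|Y\|_F^2\big).$$

As in [5], we work relative to a warm start. Let $(U,V)$ be the current iterate, and put $\alpha=\|U\|_F/\sqrt m$. Replace by zero every row of norm above $T\alpha$, and round the other entries toward zero to multiples of $\alpha/T$. Call the result $U^0$, with $U^0=0$ if $U=0$. Define $V^0$ in the same way.

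Each rounded factor has at most $T^C$ distinct rows. Moreover, $\|U^0\|_F$ and $\|U-U^0\|_F$ are at most $\|U\|_F$, and $\sum_i|u_i-u_i^0|\le C\sqrt m\|U\|_F/T$. By (2) and (3), rounding changes the loss by at most $C(d/T+\sigma)\|U\|_F\|V\|_F$. Thus

$$H_0:=H(U^0,V^0)\le C\,H(U,V).\tag{8}$$

We assume $H_0>0$, since otherwise $(U^0,V^0)$ is optimal.

Let $E=M-U^0(V^0)^\top$ and $e_i=\sum_jW_{ij}\ell(E_{ij})$. Order the rows by repeatedly removing a group of $s$ rows that contains

- a spanner of the remaining vectors $u_i^0\in\mathbb R^r$, and
- a remaining row with the largest $e_i$.

Call these the *computed groups*. Finding spanners by exhaustive search over the distinct rows, this takes time $T^CN\log N$. Order the columns likewise. From now on, the classes refer to these orderings.

For any $(U,V)$, define the *lifts* $z_i=(u_i,u_i^0)$ and $y_j=(v_j,-v_j^0)$. They satisfy $M_{ij}-u_i^\top v_j=E_{ij}-z_i^\top y_j$.

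**Proposition III.6.** There is a pair $(U',V')$ with $H(U',V')\le\mathrm{OPT}+C\delta H_0$ whose lifts satisfy $\lambda(\|Z'\|_F^2+\|Y'\|_F^2)\le CH_0$ and

$$\sum_{k,l=1}^Lp\,m_kn_l\max_{\mathcal R_k\times\mathcal C_l}\ell\big((z_i')^\top y'_j\big)+\lambda\sum_{k=1}^L\Big(m_k\max_{\mathcal R_k}|z_i'|^2+n_k\max_{\mathcal C_k}|y_j'|^2\Big)\le C\delta^{-2}H_0.$$

Thus some nearly optimal solution obeys uniform bounds on blocks that the algorithm can compute. A division into blocks of different sizes, together with the CSP viewpoint, also appears in [4]. There the blocks depend on the unknown optimum.

**Definition III.1.** A *surrogate* gives every row and column outside $\mathcal R_0,\mathcal C_0$ a finite alphabet in $\mathbb R^r$, whose size is constant within each class. An *assignment* chooses each $u_i,v_j$ from its alphabet, and is zero on $\mathcal R_0,\mathcal C_0$. Its cost is

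$$F(U,V)=\sum_{i,j}W_{ij}\ell(E_{ij})+\sum_{(i,j)\text{ in large blocks}}W_{ij}\,g_{ij}(u_i^\top v_j)+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big),$$

where $g_{ij}(x)=\ell(M_{ij}-x)-\ell(E_{ij})$.

The surrogate comes with bounds valid for all assignments: $|g_{ij}|\le B_{kl}$ on each large block, $\frac\lambda2|u_i|^2\le A_k$ on $\mathcal R_k$, and similarly for columns. Set $B_{kl}=0$ on small blocks. The *budget* of $\mathcal R_k$ is

$$2\kappa p\,m_k\sum_ln_lB_{kl}+m_kA_k,$$

and similarly for column classes. Let $w$ be the sum of the $2L$ budgets. The *entropy* $\mathcal N$ is the sum, over the $2L$ classes, of the logarithm of the alphabet size.

**Proposition III.7.** One can list $T^{O_*(1)}$ candidates, one of which is a surrogate, constructible in time $T^{O_*(1)}N$, such that

(a) $\mathcal N=O_*(\log T)$ and $w\le C\delta^{-2}H_0$;

(b) $H\le F+C\delta H_0$ on all assignments;

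(c) $\min F\le\mathrm{OPT}+C\delta H_0$.

A single class may need $T^{\Omega(1)}$ letters. Part (a) says that the product of the alphabet sizes over all classes is nevertheless polynomial in $T$.

### D. Optimizing the Surrogate

We maintain a product distribution $Q$ over assignments, with marginals $Q_i$. Fix a minimizer $(U^\circ,V^\circ)$ of $F$. If $Q$ is not yet good, a random test separates it from this minimizer with constant probability.

**Lemma III.8.** There is $\gamma=\gamma(r,\eta)>0$ with the following property. Given $Q$, one can draw a class $\mathcal R$ and functions $f_i$ ($i\in\mathcal R$) from its alphabets to $[-1,1]$, in time $e^{O_*(1+\mathcal N)}N\log^2N$. If $\mathbb E_QF>\min F+6\eta w$, then with probability at least $\eta/40$,

$$\frac1{|\mathcal R|}\sum_{i\in\mathcal R}\big(\mathbb E_{Q_i}f_i-f_i(u_i^\circ)\big)\ge\gamma.\tag{9}$$

For a column class, $v^\circ$ replaces $u^\circ$.

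Neither $\gamma$ nor the probability depends on the alphabet sizes. Algorithm 1 uses the tests in multiplicative updates, in the spirit of proofs of regularity by boosting [17].

**Algorithm 1** Optimizing the surrogate.

1. Let every marginal of $Q$ be uniform.
2. **for** $\lfloor2\mathcal N/\gamma^2\rfloor+1$ steps **do**
3. &emsp;record an assignment with $F\le\mathbb E_QF$, found by conditional expectations;
4. &emsp;draw $\mathcal R$ and $(f_i)$ as in Lemma III.8;
5. &emsp;for $i\in\mathcal R$, multiply $Q_i$ by $e^{-\gamma f_i}$ and normalize;
6. **end for**
7. **return** the recorded assignment with the smallest $F$.

**Proposition III.9.** Algorithm 1 takes time $e^{O_*(1+\mathcal N)}N\log^2N$. With probability at least $e^{-O_*(1+\mathcal N)}$, its output satisfies $F\le\min F+6\eta w$.

### E. Complete Algorithm

Algorithm 2 tries every candidate and compares the results using the true objective. Work on a candidate is abandoned if an operation is undefined, or if it exceeds the time bound proved for the candidate of Proposition III.7.

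**Algorithm 2** Global RMF with a concave loss.

1. Set $U=0$ and $V=0$.
2. **for** $\lceil\log_4(2(2+\kappa T)/\epsilon)\rceil$ rounds **do**
3. &emsp;compute $U^0,V^0$ and the classes;
4. &emsp;run Algorithm 1 independently $T^{O_*(1)}$ times on each candidate;
5. &emsp;replace $(U,V)$ by the pair with the smallest $H$ found so far;
6. **end for**
7. **return** $U,V$.

### F. Convergence Analysis

We now prove Theorem III.1. By Propositions III.7(a) and III.9, one run on the right candidate succeeds with probability at least $T^{-O_*(1)}$. Choose the number of repetitions so that, with probability at least $0.99$, every round has a successful run.

Since $\eta w\le C\delta H_0$, parts (b) and (c) of Proposition III.7 and inequality (8) give

$$H_{\rm new}\le\mathrm{OPT}+C\delta H_{\rm old}.$$

The constant $C$ does not depend on $\delta$, so we can fix $\delta$ with $C\delta\le\epsilon/4$. After $t$ rounds, (4) yields

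$$H\le\frac{\mathrm{OPT}}{1-\epsilon/4}+4^{-t}(2+\kappa T)\,\mathrm{OPT}.$$

At termination this is at most $(1+\epsilon)\mathrm{OPT}$. The numbers of copies, rounds, candidates and repetitions are all $T^{O_*(1)}$, which gives the running time. ∎

## IV. HARDNESS BELOW THE THRESHOLD

The condition $\lambda\ge C_*\sigma$ cannot be weakened by more than a constant factor. This holds even at rank one, and even for patterns whose expansion is optimal up to a constant.

**Proposition IV.1.** There are absolute constants $c_0,\epsilon_0>0$ such that, for infinitely many $d$, approximating OPT within $1+\epsilon_0$ is NP-hard on instances with $r=1$, $\phi(t)=\min(t,1)$, binary $W$, $\kappa=1$, $\sigma\le8\sqrt d$ and $\lambda\ge c_0\sqrt d$.

## V. CONCLUSION

We have shown that fixed-rank RMF with a concave loss admits an approximation scheme on sparse patterns once the regularization exceeds the spectral irregularity of the pattern by a constant factor. No model of the data or of the outliers is needed, and the threshold has the optimal order. The constant $C_*$ is very large, so this is a complexity result, and we make no claim of practical speed. Reducing $C_*$ and treating patterns with widely varying degrees remain open.

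## APPENDIX: PROOFS

### A. Lemma III.3

*Proof.* We use the weighted cutting lemma [18], [19]. Given hyperplanes in $\mathbb R^{s+1}$ of total weight one and $\zeta>0$, it covers $\mathbb R^{s+1}$, in polynomial time, by $O_s(\zeta^{-s-1})$ closed, full-dimensional, possibly unbounded simplices. The hyperplanes meeting the interior of any one simplex have total weight at most $\zeta$.

Give the hyperplane $\{(v,t):u^\top v=t\}$ weight $\mu(u)$. Let $\mathcal A_\zeta(\mu)$ be the arrangement of the hyperplanes spanned by facets of the resulting simplices. Their number is at most a constant $n(\zeta)$.

Each relatively open face of this arrangement lies in one simplex. An affine function that is nonnegative on a relatively open convex set is either positive or identically zero there. Hence, on each face, $\operatorname{sign}(u^\top v-t)$ is constant for all $u$ outside a set of measure at most $\zeta$.

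The *$\zeta$-type* of $u$ records, for each face, either this constant sign or the fact that the sign varies. Partition $\Sigma$ according to the types for both $\zeta_1=\xi/2$ and $\zeta_2=\xi/(2n(\zeta_1))$. The number of cells is bounded, and each type is computed by linear programs of constant size.

Now fix $t$. At height $t$, the equation of a hyperplane of $\mathcal A_{\zeta_1}(\mu)$ becomes an affine function $v\mapsto x^\top v-t'$. The point $(x,t')$ lies in a face of $\mathcal A_{\zeta_2}(\nu)$. So this function has constant sign on each cell of $\Sigma'$, apart from cells of total measure at most $\zeta_2$.

By a union bound, apart from cells of total measure at most $\xi/2$, each cell $B\subset\Sigma'$ has $B\times\{t\}$ inside one face of $\mathcal A_{\zeta_1}(\mu)$. For such $B$, the sign is constant on $A\times B$ for all cells $A$ outside a set of measure at most $\xi/2$. ∎

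### B. Lemma III.4

*Proof.* We may assume that some $a_k$ is positive. Index the column class $l$ by $k'=L+1-l$, so that a block is small exactly when $k<k'$. Define

$$\mu_k=\sum_{e=1}^L2^{-|k-e|/4}\big(m_ea_e^2+n_{L+1-e}(a'_{L+1-e})^2\big).$$

The sum of these numbers is at most $12\Gamma/\lambda$. Scale them up so that their sum is $\mu=12\Gamma/\lambda$. Consecutive terms differ by a factor of at most $2^{1/4}$. Put

$$\bar a_k=\sqrt{\mu_k/m_k},\qquad\bar a'_l=\sqrt{\mu_{k'}/n_l},\qquad\beta_{kk'}=\frac{\ell(b_{kl})}{\bar a_k\bar a'_l},\qquad x_k=\frac1\mu\sum_{e\le k}\mu_e.$$

Then $\bar a_k\ge a_k$, $\bar a_l'\ge a_l'$ and $\beta_{kk'}\le1$. By (5) and Cauchy–Schwarz along each diagonal,

$$\sum_{k<k'}p\,m_kn_l\,\bar a_k\bar a'_l\le C\eta\lambda\mu\le C\eta\Gamma.\tag{10}$$

This bounds the terms of the lemma that involve $p$.

For $k>k'$ the block is large, so $p\sqrt{m_kn_l}\sqrt{\mu_k\mu_{k'}}\,\beta_{kk'}\le\Gamma$. Also $\mu(x_k-x_{k'})\le C2^{(k-k')/4}\min(\mu_k,\mu_{k'})$. With (5), these give

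$$\beta_{kk'}\le\frac{C\,2^{-(k-k')/4}}{\eta\,(x_k-x_{k'})}\qquad(k>k').\tag{11}$$

For a half-open dyadic interval $I\subseteq(0,1]$, let $D_I$ consist of the pairs $(k,k')$ with $x_k$ in the left half of $I$ and $x_{k'}$ in the right half. These product sets partition $\{k<k'\}$.

If $D_I\ne\emptyset$, then $I$ contains at least two of the points $x_k$. The corresponding weights $\mu_k$, other than the first, sum to at most $|I|\mu$. The first is at most twice the second, so the total is at most $3|I|\mu$. By (3),

$$\sum_{D_I}W(\mathcal R_k\times\mathcal C_l)\,\ell(b_{kl})\le\kappa\sum_{D_I}p\,m_kn_l\,\bar a_k\bar a'_l+3\sigma\mu|I|\max_{D_I}\beta.\tag{12}$$

Call an interval of length $2^{-j}$ *heavy* if some pair in $D_I$ has $\beta\ge2^{-j}$. We claim that at most $C(j+\log(1/\eta))$ intervals of this length are heavy.

Suppose that more than $st$ are heavy, where $t\ge2$ is an integer. Taking every $t$-th one from left to right gives $s+1$ intervals, with witnesses $(k_a,k'_a)$ for $a=0,\dots,s$. Let $l_a=L+1-k_a'$. For $e<a$ we have $k_a-k'_e\ge t$ and $x_{k_a}-x_{k'_e}\ge2^{-j}$. So (11) gives $\beta_{k_ak'_e}\le C\eta^{-1}2^{j-t/4}$.

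Choose $z_a\in\mathcal Z_{k_a}$ and $y_a\in\mathcal Y_{l_a}$ attaining $b_{k_al_a}$, and form the $(s+1)\times(s+1)$ matrix

$$X_{ae}=\frac{z_a^\top y_e}{\bar a_{k_a}\bar a'_{l_e}}.$$

It has rank at most $s$. Its entries have magnitude at most one, and $|X_{aa}|\ge2^{-j}$.

The inequality $\ell(b)\ge2^{-j}b$ holds at $b=b_{k_al_a}$. By concavity, it holds for all smaller $b\ge0$. For $e<a$, nesting gives $b_{k_al_e}\le b_{k_al_a}$, and therefore

$$|X_{ae}|\le2^j\beta_{k_ak'_e}\le C\eta^{-1}2^{2j-t/4}.$$

Every nonidentity permutation uses an entry below the diagonal. Since $\det X=0$, we get $2^{-j(s+1)}\le C\eta^{-1}2^{2j-t/4}$. Hence $t\le C(j+\log(1/\eta))$, which proves the claim.

Consequently, the last terms of (12) sum to at most

$$C\sigma\mu\sum_{j\ge0}\big(j+\log(1/\eta)\big)2^{-j}\le C\frac\sigma\lambda\log(1/\eta)\,\Gamma\le C\eta\Gamma.$$

The other terms of (12) are bounded by (10). ∎

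### C. Lemma III.5

*Proof.* In this proof only, order the rows by peeling $(z_i)$ and the columns by peeling $(y_j)$. Let $\mathcal Z_k=\{z_i:i\in\mathcal R_k\cup\dots\cup\mathcal R_L\}$, and define $\mathcal Y_l$ likewise.

Every group in $\mathcal R_{k-1}$ represents all of $\mathcal Z_k$ with coefficients in $[-1,1]$. Averaging over these groups gives $m_ka_k^2\le C\sum_{\mathcal R_{k-1}}|z_i|^2$, and similarly for columns. Moreover, each product of a group in $\mathcal R_{k-1}$ and a group in $\mathcal C_{l-1}$ contains a position with

$$|z_i^\top y_j|\ge b_{kl}/s^2.\tag{13}$$

So (13) holds on at least an $s^{-2}$ fraction of $\mathcal R_{k-1}\times\mathcal C_{l-1}$.

Apply Lemma III.3 to the empirical distributions of these two classes, with $\xi=s^{-2}/4$ and thresholds $\pm b_{kl}/s^2$. It gives a rectangle $A\times B\subseteq\mathcal R_{k-1}\times\mathcal C_{l-1}$, with $|A||B|\ge m_kn_l/C$, on which (13) holds everywhere.

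If $k+l>L$, then (5) gives $p\sqrt{|A||B|}\ge\eta\lambda/C\ge2\sigma$. By (3), $W(A\times B)\ge p|A||B|/2$. Rectangles for different $(k,l)$ are disjoint, so

$$\sum_{k+l>L}p\,m_kn_l\,\ell(b_{kl})\le C\min(S_W,S_p).$$

By (6), this bounds the contribution of the large blocks to both $S_W$ and $S_p$. It also gives $\Gamma\le C\min(S_W,S_p)+C\lambda(\|Z\|_F^2+\|Y\|_F^2)$. Lemma III.4 and (7) now bound the small blocks. ∎

### D. Proposition III.6

*Proof.* Let $Z,Y$ be the lifts of a minimizer of $H$. By (2), $S_W(Z,Y)\le2H_0$. Also $\lambda(\|Z\|_F^2+\|Y\|_F^2)\le4H_0$. Lemma III.5 gives $S_p(Z,Y)\le CH_0$.

Call $\psi:\mathbb R^s\to[0,\infty)$ *admissible* if

$$\psi\Big(\sum_{a=1}^s\alpha_ax_a\Big)\le s\sum_{a=1}^s\psi(x_a)\quad\text{whenever all }|\alpha_a|\le1.$$

The functions $|z|^2$ and $\ell(z^\top y)$ are admissible. So are sums and maxima of admissible functions.

Suppose that we peel the vectors $z_i$ of a class $\mathcal R$ until a fraction $\theta$ has been removed. Averaging over the removed groups shows that every survivor satisfies

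$$\psi(z_i)\le\frac{s^2}{\theta|\mathcal R|}\sum_{a\in\mathcal R}\psi(z_a)\quad\text{for all admissible }\psi.\tag{14}$$

For $k\ge1$, let $I_k$ be the set removed from $\mathcal R_k$ when $\theta=\delta$, and let $I=\bigcup_kI_k$. Separately, peel $\mathcal R_{k-1}$ with $\theta=1/(2s)$. This removes fewer rows than there are computed groups in $\mathcal R_{k-1}$, so some computed group $G_k$ survives entirely.

For $i\in I_k$, write $u_i^0=\sum_{a\in G_k}\alpha_au_a^0$ with $|\alpha_a|\le1$, and set $z_i'=\sum_{a\in G_k}\alpha_az_a$. For $i\notin I$, set $z_i'=z_i$. In both cases $z_i'=(u_i',u_i^0)$ for some $u_i'$, which defines $U'$.

By (14), for $i\in I_k$ the value $\psi(z_i')$ is at most $C$ times the average of $\psi(z_a)$ over $\mathcal R_{k-1}$. Since $m_k\le2|\mathcal R_{k-1}|$, every admissible $\psi$ satisfies

$$\sum_{i\in I}\psi(z_i')\le C\delta\sum_i\psi(z_i),\tag{15}$$

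$$\sum_{k=1}^Lm_k\max_{i\in\mathcal R_k}\psi(z_i')\le C\delta^{-1}\sum_i\psi(z_i).\tag{16}$$

Each computed group in $\mathcal R_{k-1}$ contains a row $a$ with $e_a\ge\max_{\mathcal R_k}e_i$. Hence $\sum_{i\in I}e_i\le C\delta H_0$.

Construct $V'$ in the same way, changing a set $J$ of columns. Taking $\psi(z)=|z|^2$ in (15) and (16) gives all the claimed bounds on squared norms.

To bound the block maxima, apply (16) to $\psi(z)=\max_{j\in\mathcal C_l}\ell(z^\top y_j')$ for each $l$. Then apply its column version to $\psi(y)=\ell(z_i^\top y)$ for each $i$. The resulting bound is $C\delta^{-2}S_p(Z,Y)\le C\delta^{-2}H_0$.

It remains to bound the objective. Let $Z_I'$ be $Z'$ with the rows outside $I$ set to zero. By (15) and its column version,

$$S_p(Z_I',Y')\le C\delta S_p(Z,Y')\le C\delta H_0.$$

Since $\eta\le\delta$, Lemma III.5 gives $S_W(Z_I',Y')\le C\delta H_0$. The new loss on the rows in $I$ is therefore at most $\sum_Ie_i+S_W(Z_I',Y')\le C\delta H_0$. The same holds for the columns in $J$. All other entries are unchanged, and by (15) the regularizer increases by at most $C\delta H_0$. ∎

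### E. Proposition III.7

*Proof.* **Step 1: nested bodies.** Take $(U',V')$ from Proposition III.6, and put

$$\rho=2^{-L-2h}\sqrt{H_0/(\lambda m)},\qquad\rho'=2^{-L-2h}\sqrt{H_0/(\lambda n)}.$$

For $1\le k\le L+h$, let $\mathcal Z_k$ be the convex hull of $\rho\mathbb B$ and all $\pm z_i'$ from classes of index at least $k$. Thus $\mathcal Z_k=\rho\mathbb B$ for $k>L$. Define $\mathcal Y_l$ likewise, using $\rho'$. We claim that

$$\bar\Gamma:=\sum_{k,l=1}^{L+h}p\,m_kn_l\,\ell(b_{kl})+\lambda\sum_{k=1}^{L+h}\big(m_ka_k^2+n_k(a_k')^2\big)\le C\delta^{-2}H_0.\tag{17}$$

The maxima defining $a_k,a_l',b_{kl}$ are attained at generators of the convex hulls. We have $\sum_{k\le e}m_k\le2m_e$, and similarly for $n_l$. Hence Proposition III.6 bounds all contributions that involve only the vectors $z_i',y_j'$.

Since $\sum_{k\le L+h}m_k\le2^hm$, the balls add at most $2H_0$ to the second term of (17). They add at most $\rho a_l'+\rho'a_k$ to $\ell(b_{kl})$. Using $d\,2^{-L}\le\lambda$,

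$$\sum_{k,l}p\,m_kn_l\,\rho a_l'\le p\,2^hm\,\rho\,\sqrt{2^hn}\,\Big(\sum_ln_l(a_l')^2\Big)^{1/2}\le C\delta^{-1}H_0.$$

The term with $\rho'$ is symmetric. This proves (17). In particular, $\mathcal Z_1\subseteq R\mathbb B$ for a known radius $R=2^{C(L+h)}\rho$.

**Step 2: listing ellipsoids.** We use a discretized form of ellipsoidal rounding [20]. Let $\tau=10\sqrt s$, and fix a finite $(1/\tau)$-net of the unit sphere. A *move* chooses a net point $\omega$ and replaces an ellipsoid $X\mathbb B$ by

$$X\Big\{x:\big(1-\tfrac1{2s}\big)|x|^2+\tfrac{25}2(\omega^\top x)^2\le1\Big\}.$$

The quadratic form has determinant at least $25/4$, so a move at least halves the volume.

Suppose that $\mathcal Z_k\subseteq X\mathbb B$ but $X\mathbb B\not\subseteq\tau\mathcal Z_k$. By separation, $X^{-1}\mathcal Z_k$ lies in a centered slab of half-width $1/\tau$. So some net point satisfies $|\omega^\top x|\le2/\tau$ on this set, and the corresponding move preserves containment of $\mathcal Z_k$.

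Start from $R\mathbb B$, and treat $k=1,\dots,L+h$ in turn, making such moves while possible. This yields ellipsoids with

$$\mathcal Z_k\subseteq\mathcal E_k\subseteq\tau\mathcal Z_k.$$

Every ellipsoid encountered contains $\rho\mathbb B$, so there are at most $C(L+h)$ moves in total. The whole sequence is therefore encoded by a word of length $C(L+h)$ over a fixed finite set, consisting of the net points and the symbol "next $k$". The same holds for column ellipsoids $\mathcal E_l'$.

The candidates are all pairs of such words, and there are $T^{O_*(1)}$ of them. We continue with the correct pair.

**Step 3: alphabets.** Let $\mathcal F_k=\{u:(u,0)\in\mathcal E_k\}$. Then $\mathcal F_{k+h}\subseteq\tau\mathcal F_k$. Let $\Lambda_k$ be the image of $r^{-1/2}\mathbb Z^r$ under a linear map taking the unit ball onto $\mathcal F_{k+h}$.

For $i\in\mathcal R_k$, let $\bar u_i$ minimize the norm of $(u,u_i^0)$ whose unit ball is $\mathcal E_k$. Define

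$$\Sigma_i=\bar u_i+\big(\Lambda_k\cap(2+\tau)\mathcal F_k\big).$$

Both $z_i'$ and $(\bar u_i,u_i^0)$ lie in $\mathcal E_k$, so $u_i'-\bar u_i\in2\mathcal F_k$. Hence some $\tilde u_i\in\Sigma_i$ satisfies $\tilde u_i-u_i'\in\mathcal F_{k+h}$. Every letter has its lift in $(3+\tau)\mathcal E_k\subseteq C\mathcal Z_k$. Treat the columns in the same way.

Comparing volumes gives $|\Sigma_i|\le C\operatorname{vol}\mathcal F_k/\operatorname{vol}\mathcal F_{k+h}$. The product of these ratios over $k$ telescopes, leaving at most $h$ ratios. Each is at most $(\tau R/\rho)^r$. Therefore $\mathcal N\le Ch(L+h)=O_*(\log T)$.

For the bounds in Definition III.1, take

$$B_{kl}=\ell\Big((3+\tau)^2\max_{\mathcal E_k\times\mathcal E'_l}|z^\top y|\Big),\qquad A_k=\frac\lambda2(3+\tau)^2\max_{\mathcal E_k}|z|^2.$$

These are valid by (2), and $w\le C\bar\Gamma$. This proves (a).

**Step 4: costs.** Consider either an assignment or the pair $(U',V')$. Its lifts lie in $C\mathcal Z_k$ and $C\mathcal Y_l$ on classes of positive index, and $\lambda(\|Z\|_F^2+\|Y\|_F^2)\le C\delta^{-2}H_0$. By (2), (7), (17) and Lemma III.4,

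$$\sum_{(i,j)\text{ in small blocks}}W_{ij}\,|g_{ij}(u_i^\top v_j)|\le C\eta\delta^{-2}H_0=C\delta H_0.$$

This proves (b). It also shows that the formula for $F$, evaluated at $(U',V')$, is at most $\mathrm{OPT}+C\delta H_0$.

Now pass from $(U',V')$ to the assignment $(\tilde U,\tilde V)$. Setting the classes of index zero to zero does not increase $F$. On a large block, each inner product changes by at most $C(b_{k+h,l}+b_{k,l+h})$. Since $m_k=2^{-h}m_{k+h}$ and $n_l=2^{-h}n_{l+h}$, inequality (6) bounds the change in loss by $C2^{-h}\bar\Gamma$.

The row regularizer increases by at most $C\lambda\sum_km_ka_ka_{k+h}\le C2^{-h/2}\bar\Gamma$, by Cauchy–Schwarz. The columns are symmetric. Since $2^{-h/2}=\delta^3$, (c) follows from (17). ∎

### F. Lemma III.8

We first prove a spectral fact. The argument is the local-to-global argument of [9]; see [10] for a related use on label-extended graphs.

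**Fact.** Suppose that $|G|\le\bar G$ entrywise, and $\|\bar G-ab^\top\|_2\le\theta\le1$ for nonnegative unit vectors $a,b$. Then $\|G\|_2\le2$, and at most $\theta^{-2}$ singular values of $G$ are at least $2\sqrt\theta$.

*Proof.* We have $\|G\|_2\le\|\bar G\|_2\le2$. Suppose that there are $k\ge1$ such singular values. Let $x_i,y_j\in\mathbb R^k$ be the rows of the corresponding singular vector matrices. Put $X_i=x_ix_i^\top/|x_i|$ and $Y_j=y_jy_j^\top/|y_j|$, with value zero on zero rows. By Cauchy–Schwarz,

$$4\theta k^2\le\Big(\sum\bar G_{ij}|x_i^\top y_j|\Big)^2\le\Big(\sum\bar G_{ij}|x_i||y_j|\Big)\Big(\sum\bar G_{ij}\langle X_i,Y_j\rangle\Big).$$

The first factor is at most $2k$. The Gram matrix of the $x_i$ is a projection of rank $k$, so

$$\Big\|\sum a_iX_i\Big\|_F^2\le\sum_{i,i'}a_ia_{i'}|x_i^\top x_{i'}|\le\sqrt k.$$

The same bound holds for $\sum b_jY_j$. Hence the second factor is at most $\sqrt k+\theta k$. It follows that $\theta k\le\sqrt k$. ∎

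*Proof of the lemma.* **Step 1: compression.** Partition each alphabet by Lemma III.3, using its current marginal and $\xi=\eta$. Pad with empty cells so that each alphabet has $K$ cells. For $(i,j)$ in a large block and nonempty cells $a,b$, put

$$G_{(i,a),(j,b)}=W_{ij}\min_{u\in a,\,v\in b}g_{ij}(u^\top v).$$

All other entries of $G$ are zero. Let $x,y$ list the probabilities of the row and column cells under $Q$. Let $x^\circ,y^\circ$ indicate the cells containing the minimizer. Then $(x^\circ)^\top Gy^\circ$ is at most the middle term of $F(U^\circ,V^\circ)$.

Every sublevel set of $g_{ij}$ is an interval. Apply Lemma III.3 to its endpoints. For each $t$, the probability that $g_{ij}(u_i^\top v_j)>t$ while the minimum over the corresponding cells is at most $t$ is then at most $2\eta$.

Integrating over $t\in[-B_{kl},B_{kl}]$ and using (6), the expected middle term of $F$ is at most $x^\top Gy+4\eta w$. Therefore

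$$\mathbb E_QF-\min F\le4\eta w+(x-x^\circ)^\top Gy+(x^\circ)^\top G(y-y^\circ)+\Delta_{\rm reg},$$

where $\Delta_{\rm reg}$ is the expected regularizer minus its value at the minimizer.

Split the second term among the row classes, the third among the column classes, and $\Delta_{\rm reg}$ among all classes. Call the share of a class its *excess*. Each excess is at most twice the corresponding budget. Under the hypothesis, the excesses sum to more than $2\eta w$. So the classes whose excess is at least $\eta$ times their budget have total budget at least $\eta w/2$.

**Step 2: choosing a class.** Draw a class with probability proportional to its budget. (If $w=0$, then $F$ is constant and there is nothing to prove.) With probability at least $\eta/2$, it is one of the classes just described.

By symmetry, suppose that it is $\mathcal R_k$. Write $B_j=B_{kl}$ for $j\in\mathcal C_l$, and $S=\sum_jB_j$. Let $\Delta$ and $G_k$ be the restrictions of $x-x^\circ$ and $G$ to the rows of this class. At least one of the following holds:

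(i) $A_k>0$, and the regularizer contributes at least $\eta m_kA_k$ to the excess;

(ii) $S>0$, and $\Delta^\top G_ky\ge2\eta\kappa p\,m_kS$.

Toss a fair coin to choose between the two tests below, using $f_i=0$ if the chosen test is undefined. The first test is $f_i(u)=\lambda|u|^2/(2A_k)$. In case (i), it satisfies (9) for every $\gamma\le\eta$.

**Step 3: the test for case (ii).** Let $\theta=\eta^2/(8K^2)$. On the columns with $B_j>0$, define

$$\hat G_{(i,a),(j,b)}=\frac{G_{(i,a),(j,b)}}{K\kappa p\sqrt{m_kSB_j}},\qquad\bar G_{(i,a),(j,b)}=\frac{(\kappa p+W_{ij}-P_{ij})\sqrt{B_j}}{K\kappa p\sqrt{m_kS}}.$$

Then $|\hat G|\le\bar G$. The term $\kappa p$ in $\bar G$ contributes the outer product of two nonnegative unit vectors. The largest $B_j$ belongs to a large block $(k,l)$, and $S\ge n_lB_{kl}$. By (5), the rest of $\bar G$ therefore has norm at most

$$\frac\sigma{\kappa p\sqrt{m_kn_l}}\le\frac{4\sigma}{\eta\lambda}\le\theta.$$

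By the Fact, $D=\hat G\hat G^\top/4$ satisfies $0\preceq D\preceq I$ and has at most $\theta^{-2}$ eigenvalues that are at least $\theta$.

The vector with entries $\sqrt{B_j}\,y_{(j,b)}$ has norm at most $\sqrt S$. So (ii) gives $|\hat G^\top\Delta|\ge2\eta\sqrt{m_k}/K$, that is, $\Delta^\top D\Delta\ge8\theta m_k$. Since $|\Delta|^2\le2m_k$, the projection of $\Delta$ onto the eigenspaces with eigenvalue at least $3\theta$ has squared norm at least $2\theta m_k$.

Let $t=\lceil\theta^{-2}\ln(2Km_k)\rceil$, and consider the polynomial

$$\pi(z)=\Pr\big[\mathrm{Bin}(t,z)\ge2\theta t\big].$$

It maps $[0,1]$ into $[0,1]$. By Hoeffding's inequality, it is within $(2Km_k)^{-2}$ of zero on $[0,\theta]$, and equally close to one on $[3\theta,1]$. Hence

$$\|\pi(D)\|_F^2\le2\theta^{-2},\qquad|\pi(D)\Delta|^2\ge\theta m_k.$$

Draw a standard Gaussian vector $\omega$, and put $f=\sqrt{m_k}\,\pi(D)\omega$. With probability at least $0.15$, $f^\top\Delta\ge\sqrt\theta\,m_k$. By Markov's inequality, $|f|^2\le40\theta^{-2}m_k$ with probability at least $0.95$. Both events hold with probability at least $0.1$.

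Clip the entries of $f$ to $[-\beta,\beta]$, where $\beta=80\theta^{-5/2}$. Since $\|\Delta\|_\infty\le1$, on these events clipping changes $f^\top\Delta$ by at most $|f|^2/\beta\le\sqrt\theta\,m_k/2$.

Let $f_i(u)$ be the clipped entry for the cell of $u$, divided by $\beta$. Then (9) holds with $\gamma=\theta^3/160\le\eta$. The overall probability is at least $\frac\eta2\cdot\frac12\cdot\frac1{10}=\eta/40$.

Neither test uses the minimizer. Forming the cells and $G$ takes time polynomial in the alphabet sizes per row, column and observation. Computing $f$ takes $O(t^2)$ multiplications by the sparse matrices $\hat G$ and $\hat G^\top$. ∎

### G. Proposition III.9

*Proof.* Define

$$\Psi=\sum_{\text{classes }\mathcal R}\frac1{|\mathcal R|}\sum_{i\in\mathcal R}\ln\frac1{Q_i(u_i^\circ)},$$

with $v^\circ$ in place of $u^\circ$ on column classes. This quantity is nonnegative and initially equals $\mathcal N$.

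Hoeffding's lemma gives $\ln\mathbb E_{Q_i}e^{-\gamma f_i}\le-\gamma\mathbb E_{Q_i}f_i+\gamma^2/2$. So an update satisfying (9) decreases $\Psi$ by at least $\gamma^2/2$.

Call a step *successful* if $\mathbb E_QF\le\min F+6\eta w$ at its start, or if its test satisfies (9). By Lemma III.8, each step is successful with conditional probability at least $\eta/40$. Thus all $\lfloor2\mathcal N/\gamma^2\rfloor+1$ steps are successful with probability at least $e^{-O_*(1+\mathcal N)}$.

They cannot all satisfy (9), since $\Psi$ would then become negative. Hence one of them records an assignment with $F\le\min F+6\eta w$. The running time follows from Lemma III.8. ∎

### H. Proposition IV.1

*Proof.* For a cubic graph with $e$ edges, let $\nu$ be the least number of edges left uncut by a bipartition. There is an absolute constant $\beta\in(0,1)$ such that estimating $\nu$ within $\beta e$ is NP-hard [21]. Put $\lambda_0=\epsilon_0=\beta/4$.

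Make one row for each vertex and one column for each edge. For an edge $j=\{a,b\}$, observe $M_{aj}=1$ and $M_{bj}=-1$. Use the regularization parameter $\lambda_0$, and call the optimum $\mathrm{OPT}_0$.

Given any $u,v$, partition the vertices according to whether $u_a\ge0$. On an uncut edge, one of the two residuals has magnitude at least one. Conversely, encode an optimal cut by $u_a=\pm1$ and put $v_j=u_a$. These two observations give

$$\nu\le\mathrm{OPT}_0\le\nu+\lambda_0e.$$

So a $(1+\epsilon_0)$-approximation of $\mathrm{OPT}_0$ estimates $\nu$ within $\beta e$. The observation pattern has spectral norm at most $\sqrt6$.

Now make $q=\lfloor\sqrt d\rfloor$ copies of each row and column, and put $\lambda=q\lambda_0\ge\lambda_0\sqrt d/2$. As in Section III-A, the optimum becomes $q^2\mathrm{OPT}_0$. The new pattern has norm at most $\sqrt{6d}$.

When $d-1$ is a prime congruent to $1$ modulo $4$, the Ramanujan graphs of [22] provide, in polynomial time, a binary $n\times n$ matrix $W_1$ with $n\ge dqe$ and

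$$\|W_1-(d/n)\mathbf 1\mathbf 1^\top\|_2\le2\sqrt d.$$

Replace a leading block of $W_1$ by the pattern just constructed, and set $M=0$ outside that block. The removed block has norm at most $2\sqrt d+1$. Hence the resulting $W$ satisfies Assumption 2 with $p=d/n$, $\kappa=1$ and

$$\sigma\le4\sqrt d+1+\sqrt{6d}\le8\sqrt d.$$

The added entries contribute a nonnegative loss, which vanishes when the factors of the added rows and columns are zero. The optimum is therefore still $q^2\mathrm{OPT}_0$. This proves the proposition with $c_0=\lambda_0/2$. ∎
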